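# Silent Exploration in Stochastic Multi-Player Bandits: Collisions Make the Cost of Accuracy Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the channel blacklisting problem of Dakdouk et al. (2020), many randomly active devices must find $m$ $(\epsilon,m)$-best channels among $K$ without sensing collisions. Their algorithm neutralizes collisions by uniform exploration and exchanges votes through a gateway, and its guarantee is of order $1/\epsilon^2$ plays per device. We ask how many plays a device needs when no message is exchanged at all. In a large network, with $m\le K/2$ and small $\epsilon$, the answer is
$$\frac{K\log(1/\epsilon)}{\gamma\,\min\{\Lambda^2,\Lambda,K\}}$$
up to universal constants. Here $\Lambda$ is the mean number of active devices per slot and $\gamma$ is a lower bound on the channel qualities. Our algorithm uses collisions to enlarge the gaps between channels geometrically. The matching lower bound holds for all message-free algorithms with private randomness, and follows from a limit on the growth of the determinant of the Fisher information. With the other parameters fixed, we also show that the answer is $\Theta(1/(N\epsilon^2)+\log(1/\epsilon))$ for every number $N$ of devices.

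**Keywords:** Multi-player multi-armed bandits, Explore-$m$, collisions, Fisher information

## 1. Introduction

### 1.1. Background and Motivation

Dakdouk et al. (2020) consider $N$ devices, or players, that share $K$ channels, or arms, where $N$ may be much larger than $K$. A player wakes up at random, plays an arm, and learns only whether her packet was acknowledged. She cannot tell a poor channel from a collision. The players must find $m$ nearly optimal arms, and every play costs energy.

In their solution the players explore uniformly, so that collisions multiply all mean rewards by the same factor and preserve the ranking. The players then vote through a gateway. For equal active rates, their Corollary 1 amounts to order $K\epsilon^{-2}\log K$ plays per player, however large the network is.

Apart from messages, collisions are the only way in which the experience of one player can reach another, and uniform exploration closes this route. This suggests a question. *If the gateway sends nothing but acknowledgments, and exploration need not be uniform, how many plays must each player make?*

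Without collisions the answer would be of order $\epsilon^{-2}$. We show that with collisions it is of order $\log(1/\epsilon)$ in a large network. The traffic on a channel can represent the average opinion of many players, and each of them can measure that traffic through her own rewards. Feeding the measurements back into the opinions doubles a small bias in a bounded number of plays.

We also determine how this cost depends on the number of arms, their quality and the load $\Lambda$. It decreases as $\Lambda^{-2}$ up to one packet per slot, then as $\Lambda^{-1}$ up to one packet per channel, and not at all afterwards. At bounded load it is linear in $K$ even for $m=1$, although the answer then has only $\log_2K$ bits.

### 1.2. Related Work

For a single player, Explore-$m$ needs order $K\epsilon^{-2}\log(m/\delta)$ samples when $m\le K/2$ (Kalyanakrishnan and Stone, 2010; Kalyanakrishnan et al., 2012). Hillel et al. (2013), Féraud et al. (2019), Karpov et al. (2020) and Karpov and Zhang (2023) study collaborative identification with explicit messages and without collisions.

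Boursier and Perchet (2019) use deliberate collisions to communicate, and Huang et al. (2022) do so without sensing. These protocols have at most $K$ players, all of them always active. Randomly active players were introduced by Bonnefoi et al. (2017), and Richard et al. (2024) analyze their centralized regret. Arroues-Paykin et al. (2026) study the allocation problem for unequal rates, and point out the difficulty of adapting collision protocols to random activity.

Amplifying a bias by repeated noisy majorities comes from distributed computing (Feinerman et al., 2017; Fraigniaud and Natale, 2016; Clementi et al., 2018). Clementi et al. also prove logarithmic lower bounds for binary consensus. Our amplification step and the upper bound of Theorem 3 adapt this idea to the collision channel. In economics, Amador and Weill (2012) find an initially exponential growth of precision when agents privately observe the average action. These works concern an opinion or a scalar, transmitted over an observation channel that the observers do not congest. Theorems 1 and 2 treat $K$ unknown means with arbitrary near-ties, on channels where every observation also interferes with the others.

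Our proofs use two further known techniques: propagation of chaos in total variation (Graham and Méléard, 1997), and the log-determinant potential familiar from linear bandits (Abbasi-Yadkori et al., 2011).

Section 2 defines the problem, Section 3 presents the algorithm, and Section 4 states the results. Section 5 lists open questions. All proofs are in Appendix A.

## 2. Silent Exploration Problem in Multi-Player Multi-Armed Bandits

There are $K\ge2$ arms with unknown means $\theta_1,\dots,\theta_K$. We fix $1\le m<K$ and $\delta\in(0,1/2)$.

**Assumption 1 (Equal Active Rates).** Each of the $N\ge\Lambda$ players is active in each slot independently with probability $p=\Lambda/N$. An active player plays one arm.

**Assumption 2 (Collisions and No Sensing).** A player who is alone on arm $k$ receives an independent Bernoulli$(\theta_k)$ reward. Players who share an arm receive $0$. A player observes only her own rewards.

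**Assumption 3 (Usable Channels).** All means lie in $[\gamma,1]$, where $0<\gamma\le1/2$.

**Assumption 4 (Silence).** No messages are exchanged. A player knows her index, the slot number and the parameters $N,K,m,\Lambda,\gamma,\epsilon,\delta$. The players' random seeds are independent.

Some form of Assumption 3 is needed, because a collision is invisible on a channel that never succeeds.

**Definition 1 ($(\epsilon,m)$-best arms).** An arm is $(\epsilon,m)$-best if its mean is at least the $m$-th largest mean minus $\epsilon$.

**Definition 2 (Silent algorithm).** The *history* of a player consists of her seed and of the slots, arms and rewards of her past plays. A silent algorithm specifies a horizon $T$ and, as functions of each player's history, her choice of arm in each slot and her final output of $m$ arms. It is *correct* if, for every $\theta\in[\gamma,1]^K$, each player outputs only $(\epsilon,m)$-best arms with probability at least $1-\delta$.

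As in Algorithm 1 of Dakdouk et al. (2020), different players may output different valid sets.

**Definition 3 (Energy).** The energy of an algorithm is $E=pT$, the expected number of plays per player. We write $E_N(\epsilon)$ for the least energy of a correct silent algorithm.

Throughout,
$$\Gamma:=\min\{\Lambda^2,\Lambda,K\}.$$
Unspecified constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on $K,\Lambda,\gamma,\delta$, but never on $N$, $\epsilon$ or $\theta$. Logarithms are natural unless a base is shown.

## 3. Silent Best Arms Identification

The players maintain one number $y_k\in[0,1]$ for each arm, represented by the proportion of ones among their private bits. They repeatedly apply the same increasing map to all $K$ numbers. This preserves the ranking, and the map is chosen to stretch the gaps around the $m$-th largest number.

### 3.1. Reading Protocol

Let $\ell=\min\{\Lambda,1\}$, $g=\max\{1,\min\{\lfloor\Lambda\rfloor,K-1\}\}$ and $\tau=2^{14}/(\gamma\ell^2)$. Then
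$$g\ell\le\Lambda\qquad\text{and}\qquad g\ell^2\ge\Gamma/2. \tag{1}$$
We form $g$ disjoint groups of $N_1=\lfloor \ell N/\Lambda\rfloor$ players. In slot $t$, *channel* $h\in\{0,\dots,g\}$ means the arm congruent to $h+t$ modulo $K$. Over time, every channel therefore has the same average quality $\bar\theta=\frac1K\sum_k\theta_k$. Group $h$ owns channel $h$. Any play not specified below goes to channel $0$.

A *register* of group $h$ consists of one bit per member. A member *displays* her bit by playing channel $h$ if it is $0$ and channel $0$ if it is $1$. A player *listens* by playing channel $h$. Her *count* is the total reward that she receives while listening. There are two ways to read a register.

- A **local read** lasts $\lceil\tau/p\rceil$ slots. In each slot, an active member listens or displays, each with probability $1/2$. All groups can make local reads simultaneously.
- A **public read** lasts $\lceil\tau\Lambda/(\ell p)\rceil$ slots. Every active player in the network listens with probability $\ell/(2\Lambda)$. An active member displays with probability $1/2$, on an event disjoint from listening.

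Suppose that the bits equal $1$ with probability $y$, which we call the *value* of the register. In both kinds of read, the load on channel $h$ is close to $\ell(1-y/2)$. A count is then close to a Poisson variable with mean
$$\nu(y)=\tfrac12\,\tau\,\bar\theta\,e^{-\ell(1-y/2)}. \tag{2}$$
Lemmas 1 and 2 make this approximation precise.

### 3.2. Comparison Subroutine

$\mathrm{Compare}(U,U')$ returns $1$ if $U>U'$, returns $0$ if $U<U'$, and returns a fair bit otherwise. For independent Poisson variables $U,U'$ with means $\nu(y),\nu(y')$, define
$$F(y,y')=\mathbb P(\mathrm{Compare}(U,U')=1),\qquad G(y)=F(y,1/2).$$
By symmetry, $F(y,y)=1/2$ whatever the unknown $\bar\theta$ is.

**Property 1 (Amplification).** *There are constants $c\in(0,1]$, $L\ge2$ and $a\in(0,1/4]$, depending only on $\gamma$ and $\Lambda$, such that $c\le\partial F/\partial y\le L$ on $[0,1]^2$ and $G'\ge2$ on $[\frac12-a,\frac12+a]$.*

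We call this interval the *core*, and we set $\kappa=a/4$ and $\xi=\tau\gamma\ell\kappa/(8e)$.

### 3.3. Silent Best Arms Identification in Multi-Player Bandits

Each arm has one register, and each group holds at most $\lceil K/g\rceil$ of these registers. Each player also keeps a private relation $\succ$ on the arms. Her *list* is a linear extension of $\succ$, best arm first, chosen by a fixed rule. If $\succ$ has a cycle, her list is a fixed default order.

**Algorithm 1: SBAI, as run by one player**

**Parameters:** $B=\lceil(\log_2(1/\epsilon))^{1/3}\rceil$ and $q=\lceil B^{3/2}\rceil$.

1. **Initialization.** Play uniformly random arms for $\lceil1/p\rceil$ slots. For each arm $k$ held by your group, set $b_k=1$ if you were rewarded on $k$, and $b_k=0$ otherwise. Let $\succ$ be empty.
2. **For each of $2B$ epochs:**
   - Let your *pivot* $j$ be the $m$-th arm of your list.
   - **For each of $B$ rounds:**
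     - *Centering.* Every register $k$ is read publicly twice, giving you counts $U_k,U'_k$. Then set $b_k=\mathrm{Compare}(U_k,U'_j)$ for each $k$ held by your group.
     - *Amplification, repeated $B$ times.* For each $k$ held by your group, read register $k$ locally, obtaining $U$. Read a register of fresh fair bits locally, obtaining $U'$. Set $b_k=\mathrm{Compare}(U,U')$.
   - *Check.* Every register $k$ is read publicly $q$ times, giving you an average count $\bar U_k$. Add the relation $i\succ k$ whenever $\bar U_i-\bar U_k>\xi$.
3. **Output** the first $m$ arms of your list.

Three features of the algorithm matter for the analysis.

- Amplification doubles the gaps inside the core. It accounts for almost all the energy, and the groups perform it in parallel.
- The players need not agree on the pivot. Any mixture of pivots still applies one increasing map to all registers, so near-ties never have to be resolved by consensus.
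- A poor mixture can push the relevant registers out of the core and waste an epoch. When this happens, the check permanently rules out a possible pivot. Hence fewer than $K$ epochs are wasted.

## 4. Analysis of the Algorithm

Theorem 1 bounds the energy of SBAI, and Theorem 2 applies to every silent algorithm.

**Theorem 1 (Logarithmic Energy).** *There are constants $\epsilon_0,A>0$ such that, for $\epsilon\le\epsilon_0$ and $N\ge\epsilon^{-A}$, SBAI is correct and has energy at most*
$$2^{19}\,\frac{K}{\gamma\Gamma}\log\frac1\epsilon .$$

**Theorem 2 (Lower Bound).** *Let $\epsilon\le\gamma/8$, and consider a correct silent algorithm of energy $E$. Put*
$$\zeta=\frac{(2+\Lambda)\Lambda E}{N}\,e^{(3\Lambda+\Lambda^2)E},\qquad \omega=1-2\delta-2\zeta. \tag{3}$$
*If $\omega>0$, then*
$$E\ \ge\ \frac{K-m}{24\,\gamma\Gamma}\,\log\frac{\omega\gamma\sqrt\Gamma}{K\epsilon}.$$

The term $\zeta$ vanishes in a large network, so the two bounds match up to a universal factor.

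**Corollary 1 (Optimal Energy).** *Let $m\le K/2$. There are constants $\epsilon_0,A>0$ such that, for $\epsilon\le\epsilon_0$ and $N\ge\epsilon^{-A}$,*
$$\frac1{50}\,\frac{K}{\gamma\Gamma}\log\frac1\epsilon\ \le\ E_N(\epsilon)\ \le\ 2^{19}\,\frac{K}{\gamma\Gamma}\log\frac1\epsilon .$$

The last theorem does not track the dependence on $K,\Lambda,\gamma$, but it covers networks of every size.

**Theorem 3 (Any Number of Players).** *There is a constant $\epsilon_0>0$ such that, uniformly over $\epsilon\le\epsilon_0$ and $N\ge\Lambda$,*
$$E_N(\epsilon)=\Theta\Big(\frac1{N\epsilon^2}+\log\frac1\epsilon\Big).$$
*Moreover, there is a silent algorithm with $O(\epsilon^{-2}+N\log(N/\epsilon))$ expected plays in total under which all $N$ outputs are simultaneously valid with probability at least $1-\delta$.*

Silent players thus obtain a speedup linear in $N$ until $N$ reaches order $\epsilon^{-2}/\log(1/\epsilon)$, and only a constant factor beyond that point. For comparison, the bound of Dakdouk et al. (2020) gives order $N\epsilon^{-2}$ plays in total and uses at least $N$ messages.

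## 5. Conclusions and Perspectives

The bias caused by collisions lets a large network solve Explore-$m$ without messages, at a cost per player that is logarithmic in the accuracy. For $m\le K/2$ we have found the optimal dependence of this cost on the number of arms, their quality and the load.

The numerical constants are not optimized, and SBAI is not proposed as a practical protocol in its present form. Three questions remain open. For $m$ close to $K$, our bounds contain the different factors $K-m$ and $K$. The proof of Theorem 2 uses the independence of the seeds, and we do not know whether a shared seed reduces the dependence on $K$. Finally, we have not treated unequal active rates.

## Appendix A. Proofs

We use three standard facts.

- **Le Cam's inequality.** A sum of independent Bernoulli$(p_i)$ variables is within $\sum p_i^2$ of Poisson$(\sum p_i)$ in total variation. Also, the distance between two Poisson laws is at most the difference of their means.
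- **Efron–Stein inequality.** If changing the $i$-th of several independent inputs changes a function by at most $c_i$, then the variance of the function is at most $\sum c_i^2$.
- **Homotopy invariance of the degree** (Deimling, 1985, Chapter 1). Let $Q\subset\mathbb R^r$ be a cube, and let $(\Phi_s)_{s\in[0,1]}$ be a continuous homotopy of maps $Q\to\mathbb R^r$ with $\Phi_0$ linear and invertible. If $z\in\Phi_0(Q)$ and $z\notin\Phi_s(\partial Q)$ for every $s$, then $z\in\Phi_1(Q)$.

### A.1. The Decoupled System

Fix a silent algorithm and the means. In the *decoupled system* the players evolve independently, according to laws defined by induction on the slot $t$. Let $\pi_n^k(t)$ be the probability that player $n$ would choose arm $k$ in slot $t$, and put
$$\lambda_k(t)=p\sum_n\pi_n^k(t),\qquad\mu_k(t)=\theta_ke^{-\lambda_k(t)}.$$
A player who plays arm $k$ in slot $t$ receives an independent Bernoulli$(\mu_k(t))$ reward. The loads $\lambda_k(t)$ are deterministic and sum to $\Lambda$.

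**Lemma 1.** *The laws of any player's final history in the real and decoupled systems are within total variation distance $\zeta$, where $\zeta$ is given by (3).*

**Proof.** Let $\alpha_0=0$ and
$$\alpha_{t+1}=\big(1+p(3\Lambda+\Lambda^2)\big)\alpha_t+(2+\Lambda)p^2.$$
We show by induction that, after $t$ slots, the two joint laws of the histories of any set $S$ of players are within $\alpha_t|S|^2$. This holds at $t=0$ because the seeds are independent.

Write $s=|S|$. Define a hybrid law by drawing all $N$ histories from the decoupled system at time $t$ and then running one real slot.

We first compare the real and hybrid laws. Let $M$ be the set of players active in slot $t+1$. Put $S'=S$ if $M\cap S=\emptyset$, and $S'=S\cup M$ otherwise. Given $M$, the new histories of $S$ are obtained from the old histories of $S'$ by the same Markov kernel under both laws. The size $|M\setminus S|$ is independent of $M\cap S$, has mean at most $\Lambda$, and has second moment at most $\Lambda+\Lambda^2$. The distance is therefore at most
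$$\alpha_t\,\mathbb E|S'|^2\le\alpha_t\big(s^2+sp(2s\Lambda+\Lambda+\Lambda^2)\big)\le\alpha_ts^2\big(1+p(3\Lambda+\Lambda^2)\big).$$

Next we compare the hybrid and decoupled laws. They agree when no player of $S$ is active. Two or more players of $S$ are active with probability at most $(sp)^2/2$. If exactly one is active and she plays $k$, then given the histories of $S$, her hybrid reward has mean $\theta_k\prod_{n\notin S}(1-p\pi_n^k(t+1))$. Comparing factor by factor, this differs from $\mu_k(t+1)$ by at most $Np^2/2+sp$. The distance is therefore at most
$$(sp)^2/2+sp(\Lambda p/2+sp)\le(2+\Lambda)s^2p^2.$$

This completes the induction. Finally, $\alpha_T\le T(2+\Lambda)p^2e^{(3\Lambda+\Lambda^2)pT}=\zeta$. ∎

### A.2. Proof of Theorem 1

**Proof of Property 1.** For a Poisson variable $U$ with mean $\nu$ and a bounded function $f$, we have $\frac{d}{d\nu}\mathbb Ef(U)=\mathbb E[f(U+1)-f(U)]$. Since $\nu'(y)=\ell\nu(y)/2$, this gives
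$$\frac{\partial F}{\partial y}(y,y')=\frac{\ell\,\nu(y)}4\big(\mathbb P(U'=U)+\mathbb P(U'=U+1)\big).$$
The right side is positive and continuous in $(\bar\theta,y,y')\in[\gamma,1]\times[0,1]^2$, which gives $c$ and $L$.

At $y=y'=1/2$, the common mean satisfies $\nu\ge\tau\gamma/(2e)\ge(48/\ell)^2$. By Fourier inversion,
$$\mathbb P(U=U')=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\nu(1-\cos s)}\,ds\ge\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\nu s^2}\,ds\ge\frac1{4\sqrt\nu}.$$
Hence $G'(1/2)\ge\ell\sqrt\nu/16\ge3$. Uniform continuity gives $a$. ∎

We analyze SBAI in an *ideal system*. There, register $k$ starts with the value
$$y_k=1-\exp\big(-\theta_ke^{-\Lambda/K}/K\big), \tag{4}$$
and each read of a register of value $y$ returns an independent Poisson$(\nu(y))$ count. The value of a register is the probability that a member's bit is $1$, so all values are deterministic.

**Lemma 2.** *There is a constant $C$ such that, after $s$ reads, the register values of the decoupled and ideal systems differ by at most $C^{s+1}/N$. The same bound holds in total variation for each player's vector of counts.*

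**Proof.** In the decoupled system, the initial value is $1-(1-p\theta_ke^{-\Lambda/K}/K)^{\lceil1/p\rceil}$, which is within $O(1/N)$ of (4).

Suppose that all errors so far are at most $e_s$, and that a register of ideal value $y$ is read. Throughout the read, the load on its channel is $\ell(1-y/2)+O(e_s+1/N)$. The decision to listen does not depend on a player's past. Her count is therefore independent of her past, and it is a sum of $O(N)$ independent Bernoulli variables with parameters $O(1/N)$. Because the channel cycles through the arms, the count has mean $\nu(y)+O(e_s+1/N)$.

By Le Cam's inequality, the error for the extended vector of counts is $O(e_s+1/N)$. New register values are expectations of $[0,1]$-valued functions of this vector, so they satisfy the same bound. Induction proves the lemma. ∎

Until Step 5 we work in the ideal system. For the analysis only, we index the arms so that $\theta_1\ge\dots\ge\theta_K$.

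**Step 1: the ranking is preserved.** A player's pivot depends only on her counts in earlier checks, and these have the same law for all players. In a given epoch, all pivots therefore have a common law $w$, and they are independent of the centering counts. Centering applies the map
$$y\mapsto\sum_jw_jF(y,y_j)$$
to every register, where the $y_j$ are the values before centering. An amplification step applies $G$ to every register. Both maps have derivative at least $c$. Together with (4), this shows that $y_i>y_k$ if and only if $\theta_i>\theta_k$ after every such operation.

**Step 2: the possible pivots.** Call a player *accurate* if, in every check, each of her averages is at distance less than $\xi/2$ from its mean. The counts are Poisson with bounded means. By Chernoff's bound, a player is accurate with probability at least $1-\eta$, where $\eta=4BKe^{-c'q}$ for a constant $c'>0$. Since $q\ge B^{3/2}$, for small enough $\epsilon$ we have
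$$\eta\le\delta/2,\qquad\eta L^B\le a/2,\qquad c\,2^Ba>2,\qquad 2B\ge K. \tag{5}$$

By (2), $\nu'\ge\tau\gamma\ell/(4e)=2\xi/\kappa$. An accurate player therefore records $i\succ k$ whenever $y_i-y_k\ge\kappa$ at a check, and she records it only if $\theta_i>\theta_k$. In particular, her relation is acyclic.

Let $P_s$ be the set of arms $j$ that satisfy $|y_j-y_m|<\kappa$ at each of the first $s$ checks. These sets decrease with $s$ and contain $m$, and $P_0$ contains every arm. Consider an arm $j\notin P_s$ and an accurate player after $s$ checks.

- If $y_m-y_j\ge\kappa$ at some check, she has recorded $i\succ j$ for every $i\le m$. Thus $j$ comes after position $m$ in her list.
- If $y_j-y_m\ge\kappa$ at some check, she has recorded $j\succ i$ for every $i\ge m$. Thus $j$ comes before position $m$ in her list.

In neither case is $j$ her pivot. Hence the pivot law of epoch $s+1$ satisfies $w(P_s)\ge1-\eta$.

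**Step 3: each epoch makes progress.** Consider epoch $s+1$, and let $u$ and $v$ be a best and a worst arm of $P_s$. Call a round *calm* if all registers of $P_s$ lie in the core after centering and after every amplification step. By Property 1, a calm round multiplies every gap within $P_s$ by at least $c2^B$.

We claim that *either every round of the epoch is calm, or $P_{s+1}\ne P_s$.*

For $j\in P_s$ we have $F(y_u,y_j)\ge1/2\ge F(y_v,y_j)$. After centering, therefore, $y_u\ge1/2-\eta$ and $y_v\le1/2+\eta$. The map $G$ is increasing, is $L$-Lipschitz and fixes $1/2$. By (5), for the rest of the round,
$$y_u\ge\tfrac12-\tfrac a2,\qquad y_v\le\tfrac12+\tfrac a2. \tag{6}$$

If the round is not calm, then at some point $y_u>1/2+a$ or $y_v<1/2-a$. That inequality persists until the end of the round, because $G(1/2+a)\ge1/2+2a$ and $G(1/2-a)\le1/2-2a$. By (6), the round ends with $y_u-y_v\ge a/2$.

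A round that starts with $y_u-y_v\ge a/2$ cannot be calm, since it would end with a gap of at least $c2^Ba/2>1$. So once one round fails to be calm, all later rounds of the epoch fail too, and $y_u-y_v\ge2\kappa$ at the check. Then $u$ or $v$ is at distance at least $\kappa$ from $y_m$, which proves the claim.

**Step 4: correctness in the ideal system.** Let $\theta_k<\theta_m-\epsilon$, and suppose that $k\in P_{2B}$. By (4), initially $y_m-y_k\ge c_1\epsilon$ for a constant $c_1>0$.

The set $P_s$ shrinks in at most $K-1$ epochs, and each of these multiplies $y_m-y_k$ by at least $c^{B(B+1)}$. By Step 3, every other epoch multiplies it by at least $(c2^B)^B\ge1$. Since $\epsilon\ge2^{-B^3}$, the final gap is at least
$$c_1\epsilon\;c^{(K-1)B(B+1)}\,(c2^B)^{B(2B-K+1)}\ \ge\ 2^{B^3-O(B^2)}.$$
This exceeds $1$ for small $\epsilon$, which is impossible. Hence $k\notin P_{2B}$. As $y_k<y_m$ throughout, the first case of Step 2 applies, and no accurate player outputs $k$. Each player therefore errs with probability at most $\delta/2$.

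**Step 5: energy and the real system.** The algorithm makes $2B^3$ amplification steps, each consisting of $2\lceil K/g\rceil$ successive local reads. By (1), and ignoring rounding, their energy is at most
$$\frac{8B^3K\tau}{g}\le 2^{18}\,\frac{KB^3}{\gamma\Gamma}.$$
Initialization, centering and checks cost $O(B^2+Bq)=O(B^{5/2})$. Rounding the lengths of the reads costs $O(B^3/N)$. Since $B^3=(1+o(1))\log_2(1/\epsilon)$ and $1/\log2<2$, the stated energy bound holds for small $\epsilon$.

Both the energy and the number of reads are $O(\log(1/\epsilon))$. The errors in Lemmas 1 and 2 therefore total at most $\epsilon^{-O(1)}/N$. This is below $\delta/2$ when $N\ge\epsilon^{-A}$ and $A$ is large enough, so SBAI is correct in the real system. ∎

### A.3. Proof of Theorem 2

Let $r=\lfloor(K-m+1)/2\rfloor$, so that $K-m\le2r\le K$. For $x\in Q=[-2\epsilon,2\epsilon]^r$, set
$$\theta_{2i-1}=\tfrac54\gamma+x_i,\qquad\theta_{2i}=\tfrac54\gamma-x_i\qquad(1\le i\le r). \tag{7}$$
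Give mean $3\gamma/2$ to $m-1$ other arms, called *leaders*. If one arm remains, give it mean $\gamma$. All means lie in $[\gamma,3\gamma/2]$, and the $m$-th largest is $5\gamma/4+\|x\|_\infty$.

We work in the decoupled system, where by Lemma 1 each player errs with probability at most $\delta+\zeta$. Gradients are taken with respect to $x$. The plan is to show that the determinant of the Fisher information grows slowly at every $x$, while correctness forces it to be large at some $x$.

**Step 1: the information recursion.** There are finitely many possible lists of slots, arms and rewards. The probability of each is a factor independent of $x$ times a product of terms $\mu_k(t)$ and $1-\mu_k(t)$. By induction on $t$, all these probabilities are smooth in $x$, and so are all $\lambda_k(t)$ and $\mu_k(t)$.

Let $I_{n,t}$ be the $r\times r$ Fisher information matrix of player $n$'s history after slot $t$, and let $I_t=\frac1N\sum_nI_{n,t}$. The score, that is, the gradient of the log-likelihood, is a martingale. A play of arm $k$ in slot $t$ with reward $Y$ adds $\frac{Y-\mu_k(t)}{1-\mu_k(t)}\nabla\log\mu_k(t)$ to it. Omitting the argument $t$ on the right, we obtain
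$$I_t-I_{t-1}=\frac1N\sum_k\lambda_k\,\frac{\mu_k}{1-\mu_k}\,(\nabla\log\mu_k)(\nabla\log\mu_k)^{\top}. \tag{8}$$

Let $Z$ be a bounded function of player $n$'s history after slot $t$. Then $\nabla\mathbb EZ$ is the expectation of $Z$ times the score. By the Cauchy–Schwarz inequality, for every $v\in\mathbb R^r$,
$$(v\cdot\nabla\mathbb EZ)^2\le\mathbb E[Z^2]\;v^{\top}I_{n,t}\,v. \tag{9}$$
Apply this at time $t-1$ to the indicator that player $n$ would choose arm $k$ in slot $t$. A second use of Cauchy–Schwarz gives
$$(v\cdot\nabla\lambda_k)^2\le\Big(p\sum_n\sqrt{\pi_n^k}\,\sqrt{v^{\top}I_{n,t-1}v}\Big)^2\le\lambda_k\,\Lambda\;v^{\top}I_{t-1}v. \tag{10}$$

**Step 2: the determinant grows slowly.** Put $V_t=I_t+(\gamma^2\Gamma)^{-1}\mathrm{Id}$. Taking $v=V_{t-1}^{-1}\nabla\lambda_k$ in (10) yields
$$\nabla\lambda_k^{\top}V_{t-1}^{-1}\nabla\lambda_k\le\Lambda\lambda_k.$$
We have $\nabla\log\mu_k=\nabla\log\theta_k-\nabla\lambda_k$ and $\|\nabla\log\theta_k\|_2\le1/\gamma$. Hence
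$$(\nabla\log\mu_k)^{\top}V_{t-1}^{-1}(\nabla\log\mu_k)\le2\Gamma+2\Lambda\lambda_k.$$

Since $\theta_k\le3\gamma/2\le3/4$, we have $\mu_k/(1-\mu_k)\le6\gamma e^{-\lambda_k}$. We also have
$$\sum_k\lambda_k^2e^{-\lambda_k}\le\Gamma.$$
Indeed, the three bounds $\Lambda^2$, $\Lambda$ and $K$ follow respectively from $e^{-\lambda}\le1$, $\lambda e^{-\lambda}\le1$ and $\lambda^2e^{-\lambda}\le1$.

By the concavity of $\log\det$ and by (8),
$$\log\frac{\det V_t}{\det V_{t-1}}\le\operatorname{tr}\big(V_{t-1}^{-1}(I_t-I_{t-1})\big)\le\frac{12\gamma}N\sum_k\lambda_ke^{-\lambda_k}(\Gamma+\Lambda\lambda_k)\le24\gamma\Gamma p.$$
Summing over $t$, we obtain at every $x\in Q$
$$\det I_T\le(\gamma^2\Gamma)^{-r}\,e^{24\gamma\Gamma E}. \tag{11}$$

**Step 3: the determinant is large somewhere.** Every output contains an arm that is not a leader. Let $J$ be the first such arm in the output of a uniformly random player. Define the smooth map $\phi:Q\to\mathbb R^r$ by
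$$\phi_i(x)=\mathbb P_x(J=2i-1)-\mathbb P_x(J=2i).$$

Let $x\in\partial Q$, and let $\sigma\in\{-1,0,1\}^r$ be its vector of signs. A valid output has $\theta_J\ge5\gamma/4+\epsilon$. This means that $J=2i-1$ with $x_i>0$, or $J=2i$ with $x_i<0$. Therefore $\sigma\cdot\phi(x)\ge1-2(\delta+\zeta)=\omega$. We also have $\sigma\cdot x/(2\epsilon)\ge1$.

It follows that the homotopy $\Phi_s(x)=s\phi(x)+(1-s)x/(2\epsilon)$ satisfies $\|\Phi_s(x)\|_1\ge\omega$ on $\partial Q$. By homotopy invariance, $\phi(Q)$ contains every $z$ with $\|z\|_1<\omega$, and hence the cube $(-\omega/r,\omega/r)^r$. The volume of $\phi(Q)$ is at most $\int_Q|\det D\phi|$, so some $x\in Q$ satisfies
$$|\det D\phi(x)|\ge\Big(\frac{\omega}{2r\epsilon}\Big)^r\ge\Big(\frac{\omega}{K\epsilon}\Big)^r. \tag{12}$$

For a unit vector $b$, we can write $b\cdot\phi=\frac1N\sum_n\mathbb EZ_n$, where $Z_n$ is a function of player $n$'s final history and $|Z_n|\le1$. By (9) and Jensen's inequality, $(b^{\top}D\phi\,v)^2\le v^{\top}I_Tv$ for every $v$. Thus $D\phi^{\top}D\phi\preceq I_T$, and so $\det I_T\ge(\det D\phi)^2$.

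Combining this with (11) and (12) gives
$$24\gamma\Gamma E\ge2r\log\frac{\omega\gamma\sqrt\Gamma}{K\epsilon}.$$
If the logarithm is nonnegative, the theorem follows from $2r\ge K-m$. Otherwise it is trivial. ∎

### A.4. Proof of Corollary 1

The upper bound is Theorem 1. It shows that an optimal algorithm has energy $O(\log(1/\epsilon))$. After increasing $A$, its error term therefore satisfies $\zeta\le(1-2\delta)/4$, so $\omega\ge(1-2\delta)/2$. Theorem 2 then gives
$$E_N(\epsilon)\ge\frac K{48\gamma\Gamma}\Big(\log\frac1\epsilon-O(1)\Big),$$
which implies the lower bound for small $\epsilon$. ∎

### A.5. Proof of Theorem 3

**Lower bound.** Consider a correct algorithm of energy $E$ on the two instances $x=\pm(2\epsilon,0,\dots,0)$ of (7). No output is valid for both, so the two laws of the whole real trajectory are at total variation distance at least $1-2\delta$.

Each uncollided play contributes at most $(4\epsilon)^2/(\gamma/4)$ to their Kullback–Leibler divergence, and collided plays contribute nothing. There are $NE$ plays in expectation. Pinsker's inequality gives
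$$E\ge\frac{\gamma(1-2\delta)^2}{32N\epsilon^2}. \tag{13}$$

It remains to show that $E=\Omega(\log(1/\epsilon))$. If $N\le1/\epsilon$, this follows from (13). If $N>1/\epsilon$, we may assume that $(3\Lambda+\Lambda^2)E\le\frac12\log(1/\epsilon)$, since otherwise there is nothing to prove. Then $\zeta=O(\sqrt\epsilon\log(1/\epsilon))$, and Theorem 2 gives the claim.

**Upper bound.** Under uniform exploration, a given player is rewarded on arm $k$ in a given slot with probability $p\rho\theta_k/K$, where $\rho=(1-p/K)^{N-1}\ge e^{-2\Lambda/K}$.

Let $D$ be a large constant, chosen below. If $N\le D$, the players explore uniformly with energy $O(\epsilon^{-2})$ and output their $m$ most rewarded arms. By Chebyshev's inequality and a union bound, all outputs are valid with probability at least $1-\delta$. As $N$ is bounded, this energy is $O(1/(N\epsilon^2))$.

Now let $N>D$ and $E_0=\max\{1,D/(N\epsilon^2)\}$, so that
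$$\max\{\epsilon,\sqrt{D/N}\}=\epsilon\sqrt{E_0}\le1. \tag{14}$$
We work directly in the real system and use a single group of $N_1$ players. The value of a register now means its actual fraction of ones. Until $D$ is chosen, implicit constants do not depend on it. Let $\psi(z)=1/(1+e^{-z})$. The algorithm is as follows, with $R$ and $q$ specified below.

1. Everyone explores uniformly for $T_0=\lceil E_0/p\rceil$ slots. Let $S_k$ be a player's total reward on arm $k$.
2. For each pair $i<j$, the group creates a register. A member's bit is $1$ with probability $\psi((S_i-S_j)/\sqrt{E_0})$.
3. Each of these registers in turn undergoes $R$ amplification steps.
4. For each pair, its register and a register of fresh fair bits are each read publicly $q$ times. A player declares that $i$ beats $j$ if her first total count is the larger, and that $j$ beats $i$ otherwise.
5. Each player orders the arms so that each beats the next, which is possible because every tournament has a Hamiltonian path. She outputs the first $m$ arms.

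Consider a pair with $\theta_i-\theta_j\ge\epsilon/K$. The case of the opposite sign is symmetric. Let $y^{(s)}$ be the value of its register after $s$ amplification steps.

*Initial bias.* Regard $f=\mathbb E\,\psi((S_i-S_j)/\sqrt{E_0})$ as a function of $\theta_i$. It equals $1/2$ at $\theta_i=\theta_j$. Let $W$ be the difference of the two reward totals over $T_0-1$ slots. Then
$$f'=\frac{T_0\,p\rho}K\;\mathbb E\Big[\psi\Big(\frac{W+1}{\sqrt{E_0}}\Big)-\psi\Big(\frac W{\sqrt{E_0}}\Big)\Big]\ge0.$$
When $0\le\theta_i-\theta_j\le1/\sqrt{E_0}$, we have $\mathbb EW^2\le2E_0$, so $|W|\le2\sqrt{E_0}$ with probability at least $1/2$. On this range $f'\ge\rho\,\psi'(3)\sqrt{E_0}/(2K)$. By (14), it follows that
$$\mathbb E\,y^{(0)}\ge\tfrac12+2d,\qquad d:=c_2\,\epsilon\sqrt{E_0},$$
for a constant $c_2\in(0,a]$.

At most one player is rewarded on each arm in each slot, and $\psi$ is $\frac14$-Lipschitz. Changing one slot therefore changes the group average of $\psi((S_i-S_j)/\sqrt{E_0})$ by at most $1/(N_1\sqrt{E_0})$. The slots are independent, so Efron–Stein gives
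$$\operatorname{Var}y^{(0)}\le\frac{T_0}{N_1^2E_0}+\frac1{N_1}=O(1/N),$$
where the second term accounts for drawing the bits.

*One amplification step.* Condition on the past and on the bits of the two registers being read, with values $y$ and $y'$. The slots are then independent. In the first read, a listener avoids collision with probability $e^{-\ell(1-y/2)}+O(1/N)$, and the same holds with $y'$ in the second. By Le Cam's inequality, the new value has conditional mean $F(y,y')+O(1/N)$.

Each of the $O(N)$ slots affects at most two of the new bits, and each tie-breaking coin affects one. By Efron–Stein, the conditional variance is $O(1/N)$. Since $\mathbb E(y'-1/2)^2=O(1/N)$ and $F$ is Lipschitz,
$$\mathbb E\big[(y^{(s+1)}-G(y^{(s)}))^2\mid\text{past}\big]=O(1/N). \tag{15}$$

*Iteration.* Let $d_s=(3/2)^sd$, and let $R$ be the largest $s$ with $d_s\le a$. Then $d_R>2a/3$, and $R=O(\log(1/\epsilon))$ by (14). If $s<R$ and $y^{(s)}\ge1/2+d_s$, Property 1 gives $G(y^{(s)})\ge1/2+2d_s$. By (15) and Chebyshev's inequality, $y^{(s+1)}\ge1/2+d_{s+1}$ except with probability $O(1/(Nd_s^2))$.

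Summing this geometric series, and including the initial step, we get $y^{(R)}\ge1/2+2a/3$ except with probability $O(1/(Nd^2))=O(1/D)$. The final fair register has value at most $1/2+a/3$ except with probability $O(1/N)=O(1/D)$.

*Decision.* Choose $D$ so large that these events hold for all pairs with gap at least $\epsilon/K$, with probability at least $1-\delta/2$. Given such registers, a player's two totals are sums of independent Bernoulli variables. Their means are $O(q)$ and, for $D$ large enough, differ by $\Omega(q)$ in the correct direction. By Chernoff's bound, she misjudges one of these pairs with probability at most $K^2e^{-\Omega(q)}$.

If she misjudges none, the means increase by less than $\epsilon/K$ at each step of her path. Consider the arm in a position $u\le m$. Fewer than $m$ arms precede it, so some arm in position $u$ or later has mean at least the $m$-th largest. The arm in position $u$ is therefore $(\epsilon,m)$-best.

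The energy is $O(E_0+R+q)$. A large constant $q$ makes the algorithm correct, which proves the upper bound on $E_N(\epsilon)$. Taking $q=O(\log(N/\delta))$ and applying a union bound over the players makes all outputs valid simultaneously. Multiplying this energy by $N$ gives $O(\epsilon^{-2}+N\log(N/\epsilon))$ expected plays. ∎
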